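# Level sets beyond the supremum norm: minimax Hausdorff rates and credible regions via percolation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hausdorff rates and confidence regions for a level set $\{f=c\}$ are usually deduced from $L^\infty$-bounds on $f$, under a growth condition with exponent $\nu$. We show that this route is suboptimal over the Besov ball $B^\alpha_{p,\infty}([0,1]^d)$ whenever $\nu(\alpha-d/p)<1$, and we find the correct rate. For $d\ge3$ the minimax rate is exactly $n^{-\nu s/(2s+d)}$, where $s=(\alpha p-d+1)/(p+\nu)$. For $d=2$ the same rate is attained and is optimal up to a logarithmic factor. The gain over the $L^\infty$-route is a power of $n$ for every finite $p$, and a power of $\log n$ for Hölder balls. When the excursion sets have no small components, uniformly consistent recovery is possible if and only if $\alpha>(d-1)/p$. This range includes classes on which $f$ cannot be consistently estimated at a point. One estimator and one induced posterior attain the rate without knowledge of $\alpha$, $p$ or $\nu$. We also construct credible bands of this size with frequentist coverage, and show that honest bands cannot adapt. The upper bounds replace the supremum by averages over connected sets of cells. The lower bounds hide a thin ridge along an unpredictable path.

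**Keywords and phrases:** Level sets, Hausdorff distance, minimax rate, posterior contraction, credible region, unpredictable paths.

## 1. Introduction

The $c$-level set of a function $f$ on $[0,1]^d$, $d\geq 2$, is $\mathcal L_c(f)=\{x:f(x)=c\}$. It delimits clusters when $f$ is a density and decisions when $f$ is a regression function. The Hausdorff distance is the natural loss when no part of the set may be missed and no spurious part may be added.

The standard way to control this loss goes through the supremum norm. Suppose that, near the level $c$, a change $\epsilon$ in the value of $f$ can always be achieved within distance $A\epsilon^\nu$. Then
$$\mathrm{Haus}(\mathcal L_c(f),\mathcal L_c(g))\lesssim\|f-g\|_\infty^\nu ;\tag{1}$$
see Cuevas et al. [8] and Lemma 2.2 of Li and Ghosal [13]. The confidence regions of Mammen and Polonik [14] are also calibrated by suprema of the estimation error, and Chen et al. [5] approximate the Hausdorff loss by such a supremum. Li and Ghosal [13] built a Bayesian theory on (1). For $\alpha$-Hölder functions they obtained the adaptive contraction rate $(\log n/n)^{\nu\alpha/(2\alpha+d)}$, and credible regions with coverage when $\alpha$ is known. From the sharpness of (1) they argued that this rate is optimal when $\nu=1$.

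A second line of work restricts the shape of the set. Tsybakov [18] treated star-shaped and convex sets, Singh et al. [17] sets without thin parts, and Rodríguez-Casal and Saavedra-Nieves [16] $r$-convex sets. These results do not say how hard the problem is under smoothness and growth conditions alone. In particular, they do not say whether a level set is really as hard to estimate as the function in the supremum norm.

We answer this question on the Besov scale. Put
$$t=\alpha-\frac dp,\qquad s=\frac{t+1/p}{1+\nu/p}.\tag{2}$$
For $t>0$, the minimax $L^\infty$-rate over $B^\alpha_{p,\infty}$ is $(\log n/n)^{t/(2t+d)}$, and (1) gives its $\nu$-th power. For $t\le0$, (1) gives nothing. We prove that if $\alpha>(d-1)/p$ and $\nu t<1$, the Hausdorff rate is $n^{-\nu s/(2s+d)}$. Since $s-t=(1-\nu t)/(p+\nu)$, this is polynomially faster for all finite $p$. The table gives examples for $\nu=1$ and Sobolev balls $H^\alpha$, where $p=2$.

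| $(d,\alpha)$ | from (1), ignoring logarithms | this paper |
|---|---|---|
| $(2,1)$ | no convergence | $n^{-1/8}$ |
| $(2,5/4)$ | $n^{-1/10}$ | $n^{-1/6}$ |
| $(3,2)$ | $n^{-1/8}$ | $n^{-2/13}$ |
| $(4,2)$ | no convergence | $n^{-1/14}$ |

For $t>0$ we need only the growth condition of [13]. For $t\le0$ we must also exclude small components. In the Hölder setting of [13], the logarithm can be removed whenever $\alpha\nu<1$. In particular, their rate for $\nu=1$ is optimal if and only if $\alpha\ge1$.

The reason is topological. Errors in the supremum norm are caused by isolated spikes, whereas the growth condition forbids local extrema. To move the level set by $r=\epsilon^\nu$, one has to raise a whole ridge of length $r$ by $\epsilon$. A ridge of width $h$ has Besov norm of order $\epsilon h^{-\alpha}(rh^{d-1})^{1/p}$. A straight ridge is easy to detect. A sufficiently erratic one stays hidden until the signal in a single cell is of order one, that is, until $n\epsilon^2h^d\asymp1$. These two relations give (2).

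The probabilistic tools come from percolation and detection theory. Our noise bound is the counting argument for greedy lattice animals (Cox et al. [7]), which Arias-Castro et al. [1] used for scan tests. Unpredictable paths are due to Benjamini et al. [3], and we use a version of the construction of Häggström and Mossel [10]. Arias-Castro et al. [2] applied such paths to lower bounds for detecting a trail in a lattice, and theirs is the closest earlier argument to our lower bound. The threshold $(d-1)/p$ has an analogue in the regularity theory of monotone Sobolev functions (Manfredi [15]). Our adaptation steps are variants of the method of Lepski [12]. Pushing a conjugate posterior through a correcting map is the immersion posterior approach of Wang and Ghosal [19].

Section 2 introduces the assumptions and a replacement for (1). Section 3 gives the rates, and Section 4 treats credible regions. All proofs are in Section 5.

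## 2. Preliminaries

### 2.1. Notation

Let $\Omega=[0,1]^d$ and $\ell=\log n$. We write $|x|$ for the maximum norm and $\|x\|$ for the Euclidean norm. Distances, diameters and the closed balls $B(x,r)\subset\Omega$ refer to $|\cdot|$. The Hausdorff distance to an empty set is infinite. Constants in $\lesssim$ and $\asymp$ depend only on $d$, the wavelets and the fixed parameters of the problem. Probabilities are outer probabilities where necessary.

Let $\mathcal Q_j$ be the partition of $\Omega$ into dyadic cells of side $2^{-j}$. Two cells are adjacent if their closures meet. An *animal* is a connected family of cells.

### 2.2. Level sets and connected norms

Fix $c\in\mathbb R$, $\nu\in(0,1]$, $A,\tau>0$ and $r_0\in(0,1]$. We consider continuous functions $f$ with the following properties.

**(A1)** $\mathcal L_c(f)\neq\emptyset$, and $\mathrm{dist}(x,\mathcal L_{c'}(f))\le A|f(x)-c'|^\nu$ whenever $|c'-c|\le\tau$ and $|f(x)-c'|\le\tau$.

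**(A2)** If $|c'-c|\le\tau/2$, every connected component of $\{f\ge c'\}$ and of $\{f\le c'\}$ has diameter at least $r_0$.

The first is Assumption (A1) of [13]. On equicontinuous classes it implies the second.

**Lemma 2.1.** *If $f$ satisfies (A1) and oscillates by at most $\tau/4$ on every set of diameter at most $3r_0$, then it satisfies (A2).*

Let $j\ge1$, let $r\le1/2$ be a power of $2$, and put $L=L_{j,r}=\max(1,r2^j)$. For continuous $g$ and $2^{-j}\le r$, define
$$T_jg(Q)=\sup_{z\in Q}\ 2^j\int_0^{2^{-j}}\max_{w\in\Omega:\,|w-z|=y}g(w)\,dy,\qquad U_{j,r}g(x)=\max_\Gamma\frac1L\sum_{Q\in\Gamma}T_jg(Q).$$
Here $\Gamma\subset\mathcal Q_j$ runs over the animals of exactly $L$ cells that include the cell of $x$. For $2^{-j}>r$, put $U_{j,r}g=g$.

The map $U_{j,r}$ is monotone and sublinear. Hence the *connected norm*
$$\|g\|_{j,r}=\sup_xU_{j,r}|g|(x)$$
obeys the triangle inequality, and
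$$\|U_{j,r}g-U_{j,r}f\|_\infty\le\|g-f\|_{j,r}\le\|g-f\|_\infty .\tag{3}$$

Let $I_r(x)$ be the closed interval of real numbers $y$ such that

- $y\le\max_{B(x,2r)}f$, and
- $y\ge c'$ for every $c'\le f(x)$ with $|c'-c|\le\tau/2$.

We call a pair of functions $u\ge v$ an *$(r,\epsilon)$-bracket* of $f$ if $\mathrm{dist}(u(x),I_r(x))\le\epsilon$ for all $x$, and the same holds with $(u,f,c)$ replaced by $(-v,-f,-c)$. The level set of such a pair is defined as
$$\mathcal S(u,v)=\overline{\{u\ge c\}}\cap\overline{\{v\le c\}} .$$

**Lemma 2.2.** *If $f$ satisfies (A2) and $2r\le r_0$, then $U_{j,r}f(x)\in I_r(x)$ for all $j$ and $x$.*

**Lemma 2.3.** *If $f$ satisfies (A1) and $(u,v)$ is an $(r,\epsilon)$-bracket of $f$ with $\epsilon\le\tau/2$, then $\mathrm{Haus}(\mathcal S(u,v),\mathcal L_c(f))\le2r+A\epsilon^\nu$.*

Write $\mathcal S_{j,r}(g)=\mathcal S(U_{j,r}g,-U_{j,r}(-g))$. For $2r\le r_0$ and $\|g-f\|_{j,r}\le\tau/2$, the two lemmas and (3) give our replacement for (1):
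$$\mathrm{Haus}(\mathcal S_{j,r}(g),\mathcal L_c(f))\le2r+A\|g-f\|_{j,r}^\nu .$$

### 2.3. Wavelets and Besov balls

Let $V_j$, $j\ge J_0\geq1$, be the tensor product multiresolution spaces of Cohen et al. [6]. We take them sufficiently smooth and containing the polynomials of degree less than an integer $m>\alpha$. The space $V_j$ has an orthonormal basis $\{\Phi_{j,Q}:Q\in\mathcal Q_j\}$. Each $\Phi_{j,Q}$ is bounded by $C2^{jd/2}$ and supported within distance $C2^{-j}$ of $Q$.

Let $P_j$ be the orthogonal projection on $V_j$. We use the following standard facts for $1\le p\le\infty$; see Giné and Nickl [9], Chapter 4.

(i) The $P_j$ are uniformly bounded on $L^p$, and $P_jg\to g$ uniformly for continuous $g$.

(ii) $\|g-P_jg\|_p\lesssim\min\{\|g\|_p,\,2^{-jm}\|\nabla^mg\|_p\}$.

(iii) For $g\in V_j$, the array $(\sup_Q|g|)_{Q\in\mathcal Q_j}$ has $\ell^p$-norm $\lesssim2^{jd/p}\|g\|_p$.

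For $\alpha>0$, a norm on $L^\infty\cap B^\alpha_{p,\infty}$ is
$$\|f\|_{B}=\|f\|_\infty+\sup_{j\geq J_0}2^{j\alpha}\|f-P_jf\|_p .$$
Let $\mathcal F$ be the class of continuous $f$ with $\|f\|_B\le M$ that satisfy (A1) and (A2). If $t>0$, the ball is equicontinuous, so (A2) is automatic for small $r_0$ by Lemma 2.1. If $t\le0$, it is a separate assumption. Throughout, $t$ and $s$ are given by (2).

## 3. Minimax and posterior contraction rates

For $\alpha>(d-1)/p$, which is equivalent to $s>0$, define
$$r_n=\begin{cases}n^{-\nu s/(2s+d)},&\nu t<1,\\ (\ell/n)^{\nu t/(2t+d)},&\nu t\ge1.\end{cases}$$
Note that $\nu s<1$ if and only if $\nu t<1$.

### 3.1. Signal with Gaussian white noise

The data $\mathbb D_n$ are $dY(x)=f_0(x)\,dx+n^{-1/2}dW(x)$, $x\in\Omega$. Let $J_n$ be the largest integer with $2^{J_nd}\le n/\ell$, and let
$$\hat f=\sum_Q\Big(\int\Phi_{J_n,Q}\,dY\Big)\Phi_{J_n,Q}.$$
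Under the prior $\Pi$, the function $f\in V_{J_n}$ has independent $\mathrm N(0,1)$ coefficients. The noise level of the connected norm will turn out to be
$$\sigma_{j,r}=2^{jd/2}n^{-1/2}(1+\ell/L_{j,r})^{1/2}.$$

We define a map $\iota$ from $V_{J_n}$ to closed sets. It involves one constant $K$, which depends only on $d$ and the wavelets. Let $\mathcal R$ be the set of powers of $2$ in $[1/n,1/\ell]$, and let $g\in V_{J_n}$.

1. For $r\in\mathcal R$, put $u_{J_n}=U_{J_n,r}g$. For $j=J_n-1,\dots,J_0$, let $u_j(x)$ be the point of $[u_{j+1}(x)-K\sigma_{j+1,r},\,u_{j+1}(x)+K\sigma_{j+1,r}]$ nearest to $U_{j,r}P_jg(x)$. Call the final function $u^r(g)$.
2. Put $S_r=\mathcal S(u^r(g),-u^r(-g))$.
3. Let $\hat r$ be the smallest $r\in\mathcal R$ such that $\mathrm{Haus}(S_{r'},S_{2r'})\le9r'$ whenever $r'\ge r$ and $r',2r'\in\mathcal R$. Put $\iota(g)=S_{\hat r}$.

**Theorem 3.1.** *Let $\alpha>(d-1)/p$. There is a constant $C$ such that, for all large $n$ and all $f_0\in\mathcal F$,*

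*(i)* $\mathrm P_{f_0}\big(\mathrm{Haus}(\iota(\hat f),\mathcal L_c(f_0))>Cr_n\big)\le1/n$;

*(ii)* $\mathrm E_{f_0}\Pi\big(\mathrm{Haus}(\iota(f),\mathcal L_c(f_0))>Cr_n\mid\mathbb D_n\big)\le1/n$.

Neither the prior nor $\iota$ depends on $(\alpha,p,\nu,M,A,\tau,r_0)$, so the result is adaptive over $\alpha<m$.

In all lower bounds we assume that $M$ and $A$ are large enough and $\tau$ is small enough, in terms of $(\alpha,p,\nu,d)$ and the wavelets.

**Theorem 3.2.** *Define $\underline r_n$ in the following cases.*

*(a) If $\alpha>(d-1)/p$ and $\nu t<1$, let $\underline r_n=r_n$ for $d\ge3$, and $\underline r_n=(n\ell^2)^{-\nu s/(2s+2)}$ for $d=2$.*

*(b) If $\nu t\ge1$ and $1/\nu$ is an odd integer, or if $p=\infty$ and $\alpha\nu=1$, let $\underline r_n=r_n$.*

*(c) If $\alpha\le(d-1)/p$, let $\underline r_n=1$.*

*Then there is $c_0>0$ such that, for large $n$, every estimator $\hat S$ satisfies*
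$$\sup_{f_0\in\mathcal F}\mathrm P_{f_0}\big(\mathrm{Haus}(\hat S,\mathcal L_c(f_0))\ge c_0\underline r_n\big)\ge3/8 .$$

Thus for $\nu=1$ and $d\ge3$ the minimax rate is determined for all $\alpha$ and $p$. One might suspect that (A1) simply makes $f$ easier to estimate near its level set. The next result shows that this is not the source of the gain.

**Proposition 3.3.** *Let $\nu t<1$ and $t_+=\max(t,0)$, and let $x^*$ be the centre of $\Omega$. For large $n$ there are $f_1,f_2\in\mathcal F$ whose laws are within total variation distance $1/4$, with $f_1(x^*)=c$ and $f_2(x^*)-c\gtrsim n^{-t_+/(2t_++d)}$.*

**Remark 3.1.** The functions used in cases (a) and (c) are bounded in $B^\alpha_{p,1}$. These conclusions therefore also hold for Sobolev and Hölder balls. For $\nu=1$ the functions are infinitely differentiable, and their gradients are uniformly bounded away from zero.

**Remark 3.2.** Three questions are left open.

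- We do not close the logarithmic gap in case (a) for $d=2$. A similar gap appears in the planar trail detection problem of [2] and Chatterjee and Zeitouni [4].
- For $\nu t\ge1$ we claim optimality only in case (b).
- The map $\iota$ involves a combinatorial maximization, for which we give no efficient algorithm.

### 3.2. Regression and density estimation

In the regression model we observe $Y_i=f_0(X_i)+\varepsilon_i$, $i\le n$, with independent uniform $X_i$ and standard normal $\varepsilon_i$. In the density model the $X_i$ are i.i.d. with density $f_0$, we set $Y_i=1$, and $\mathcal F$ is restricted to densities. In both models, define $\hat f$ through the coefficients $n^{-1}\sum_iY_i\Phi_{J_n,Q}(X_i)$.

**Theorem 3.4.** *In both models Theorem 3.1(i) holds, with $K$ depending also on an upper bound for $\|f_0\|_\infty$. Theorem 3.2 holds in the regression model, and in the density model with $c=1$.*

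## 4. Credible regions with coverage and optimal size

We return to the white noise model, with known $(\alpha,p,\nu)$ as in case (a). Choose $J$ and a power of two $r$ such that $2^J\asymp n^{1/(2s+d)}$ and $r\asymp r_n$. Put independent $\mathrm N(0,1)$ priors on the coefficients of $f\in V_J$, and let $\tilde f$ be the posterior mean.

For $0<\gamma<1/2$, let $R_{n,\gamma}$ be the posterior $(1-\gamma)$-quantile of $\|f-\tilde f\|_{J,r}$. For a constant $\rho$, define the band
$$\mathcal B_\gamma=\mathcal S\big(U_{J,r}\tilde f+\rho R_{n,\gamma},\ -U_{J,r}(-\tilde f)-\rho R_{n,\gamma}\big).$$

**Theorem 4.1.** *For $\rho$ sufficiently large there is $C$ such that, uniformly over $f_0\in\mathcal F$,*

*(i)* $\Pi(\mathcal S_{J,r}(f)\subset\mathcal B_\gamma\mid\mathbb D_n)\to1$;

*(ii)* $\mathrm P_{f_0}(\mathcal L_c(f_0)\subset\mathcal B_\gamma)\to1$;

*(iii)* $\mathrm P_{f_0}(\mathrm{Haus}(\mathcal B_\gamma,\mathcal L_c(f_0))\le Cr_n)\to1$.

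**Theorem 4.2.** *In case (a) there are $c_0>0$ and a function $f_\star\in\mathcal F$, depending only on $(c,\nu,d)$, with the following property for large $n$. If a random closed set $\mathcal B$ satisfies $\inf_{f_0\in\mathcal F}\mathrm P_{f_0}(\mathcal L_c(f_0)\subset\mathcal B)\ge1-\gamma$, then*
$$\mathrm P_{f_\star}\big(\mathrm{Haus}(\mathcal B,\mathcal L_c(f_\star))\ge c_0\underline r_n\big)\ge3/4-\gamma .$$

**Remark 4.1.** For $\nu=1$ the function $f_\star$ is affine. So an honest band has the worst-case size even at an affine function, up to a logarithmic factor when $d=2$.

**Remark 4.2.** For $p=\infty$ the proof of Theorem 4.1 also allows $r\asymp2^{-J}\ell$. The band then requires only $\alpha$, as do the regions of [13], and its size has no logarithmic factor when $\alpha\nu<1$.

## 5. Proofs

### 5.1. Geometric lemmas

*Proof of Lemma 2.1.* Suppose that a component $E$ of $\{f\ge c'\}$ has diameter less than $r_0$. It contains a point where $f=c'$, since otherwise it would be open and closed in $\Omega$. Hence $f\le c'+\tau/4$ on the open $r_0$-neighbourhood of $E$.

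A component of a compact set is the intersection of the relatively open and closed sets containing it. So this neighbourhood contains such a subset $E'\supset E$ of $\{f\ge c'\}$. Let $x$ maximize $f$ on $E'$. For small $\delta>0$, (A1) gives a point within $A\delta^\nu$ of $x$ where $f=f(x)+\delta$. That point lies in $E'$, a contradiction. The sets $\{f\le c'\}$ are treated symmetrically. ∎

*Proof of Lemma 2.2.* The case $2^{-j}>r$ is trivial, so let $2^{-j}\le r$. All points entering $U_{j,r}f(x)$ lie within $(L+1)2^{-j}\le2r$ of $x$. This gives the upper bound.

Suppose $f(x)\ge c'$ with $|c'-c|\le\tau/2$, and let $E$ be the component of $x$ in $\{f\ge c'\}$. Its diameter is at least $2r$. The cells meeting $E$ therefore form an animal with at least $L$ members. It contains an animal $\Gamma$ of exactly $L$ cells that includes the cell of $x$.

For $Q\in\Gamma$ choose $z\in Q\cap E$. By connectedness, $E$ meets the sphere $\{|w-z|=y\}$ for every $y\le r$. So $T_jf(Q)\ge c'$, and hence $U_{j,r}f(x)\ge c'$. ∎

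*Proof of Lemma 2.3.* If $x\in\mathcal S(u,v)$, then $\max_{B(x,2r)}f\ge c-\epsilon$ and $\min_{B(x,2r)}f\le c+\epsilon$, since both are closed conditions on $x$. The ball thus contains a point where $|f-c|\le\epsilon$. By (A1), $\mathrm{dist}(x,\mathcal L_c(f))\le2r+A\epsilon^\nu$.

Conversely, let $f(x)=c$. By (A1) there are $y_\pm\in B(x,A\epsilon^\nu)$ with $f(y_\pm)=c\pm\epsilon$. Then $u(y_+)\ge c$ and $v(y_-)\le c$. Since $u\ge v$, the two closed sets defining $\mathcal S(u,v)$ cover the segment $[y_-,y_+]$. Both meet it, so they intersect on it. ∎

### 5.2. Upper bounds

The first lemma is the source of the polynomial gain. The second removes the logarithm.

**Lemma 5.1.** *Let $\alpha>(d-1)/p$, and let $f$ be continuous with $\|f\|_B\le M$. If $2^{-j}\le r$ or $t>0$, then*
$$\|f-P_jf\|_{j,r}\le C_1M\,2^{-jt}L^{-1/p}.$$

*Proof.* We have $f-P_jf=\sum_{i>j}g_i$ uniformly, where $g_i=P_if-P_{i-1}f\in V_i$. By (iii), the numbers $a_i(Q')=\sup_{Q'}|g_i|$, $Q'\in\mathcal Q_i$, have $\ell^p$-norm $\lesssim M2^{-it}$. For $t>0$ this gives $\|f-P_jf\|_\infty\lesssim M2^{-jt}$, which settles the cases $2^{-j}>r$ and $p=\infty$.

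Now let $2^{-j}\le r$ and $p<\infty$. For fixed $z$, a cell $Q'\in\mathcal Q_i$ meets $\{|w-z|=y\}$ only for $y$ in an interval of length $2^{-i}$. By Jensen's inequality,
$$\big(T_j|g_i|(Q)\big)^p\le2^{j-i}\sum_{Q':\,\mathrm{dist}(Q',Q)\le2^{-j}}a_i(Q')^p .$$
Each $Q'$ occurs for at most $5^d$ cells $Q$. Applying Jensen's inequality to the average over an animal gives
$$\|g_i\|_{j,r}\lesssim ML^{-1/p}2^{(j-i)/p}2^{-it}.$$
Since $t+1/p>0$, summing over $i>j$ proves the claim. ∎

**Lemma 5.2.** *Let $J_0\le j\le J_n$ and $Z=\sum_Q\xi_Q\Phi_{j,Q}$, where the $\xi_Q$ are independent centred normal variables with variance at most $2/n$. There is $K_0$, depending only on $d$ and the wavelets, such that $\mathrm P(\|Z\|_{j,r}>K_0\sigma_{j,r})\le n^{-2}$.*

*Proof.* For an animal $\Gamma$ of $L$ cells, let $\Gamma^+$ consist of the cells within distance $C2^{-j}$ of it, so that $\#\Gamma^+\lesssim L$. By localization,
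$$\|Z\|_{j,r}\lesssim\frac{2^{jd/2}}L\ \max_\Gamma\ \max_{e\in\{\pm1\}^{\Gamma^+}}\sum_{Q\in\Gamma^+}e_Q\xi_Q .\tag{4}$$
This holds also when $2^{-j}>r$, with $L=1$.

An animal is the range of a walk of $2(L-1)$ steps around a spanning tree, so there are at most $2^{jd}9^{dL}$ animals. The maximum in (4) is therefore over at most $ne^{CL}$ centred normal variables, each with variance $\lesssim L/n$. With probability at least $1-n^{-2}$ it is $\lesssim\sqrt{L(L+\ell)/n}$. ∎

*Proof of Theorem 3.1.* Put $K=K_0+2$, and consider the condition
$$\|P_jg-P_jf_0\|_{j,r}\le(K-1)\sigma_{j,r}\qquad\text{for all }J_0\le j\le J_n,\ r\in\mathcal R.\tag{5}$$
There are $O(\ell^2)$ pairs $(j,r)$. By Lemma 5.2, $g=\hat f$ satisfies (5) with probability at least $1-1/n$.

Under the joint law of the data and a posterior draw, the draw equals $\frac n{n+1}P_{J_n}f_0+Z$. Here $Z$ has i.i.d. centred normal coefficients with variance at most $2/n$. Since $\|P_jf_0\|_\infty/(n+1)\le\sigma_{j,r}$ for large $n$, the draw also satisfies (5) with probability at least $1-1/n$. It remains to show that (5) implies $\mathrm{Haus}(\iota(g),\mathcal L_c(f_0))\lesssim r_n$.

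*Step 1: the recursion yields a bracket.* Fix $r\in\mathcal R$; then $2r\le r_0$ for large $n$. Suppose that $J\le J_n$ satisfies
$$\|f_0-P_jf_0\|_{j,r}\le\sigma_{j,r}\qquad\text{for }J\le j\le J_n.\tag{6}$$
For these $j$, Lemma 2.2, (3) and (5) give $\mathrm{dist}(U_{j,r}P_jg(x),I_r(x))\le K\sigma_{j,r}$.

By downward induction, $u_j(x)$ obeys the same bound for $j\ge J$. Indeed, by the induction hypothesis the interval used to define $u_j(x)$ contains a point of $I_r(x)$, and $u_j(x)$ lies between that point and $U_{j,r}P_jg(x)$.

The remaining steps move $u_J(x)$ by at most $K\sum_{j\le J}\sigma_{j,r}$. As $d\ge2$, we have $\sqrt2\le\sigma_{j+1,r}/\sigma_{j,r}\le2^{d/2}$. Hence
$$\mathrm{dist}(u^r(g)(x),I_r(x))\le5K\sigma_{J,r}.$$
The same argument applies to $-g$.

Finally, $U_{j,r}P_jg\ge-U_{j,r}(-P_jg)$ by sublinearity. The recursion is odd and nondecreasing in its two inputs, so $u^r(g)\ge-u^r(-g)$. These two functions thus form an $(r,5K\sigma_{J,r})$-bracket of $f_0$.

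*Step 2: for every $r\ge r_n$, (6) holds for some $J$ with $\sigma_{J,r}\lesssim r_n^{1/\nu}$.*

First let $\nu t<1$. Put $h=n^{-1/(2s+d)}$, so that $r_n=h^{\nu s}$. By (2),
$$h^{t+1/p}r_n^{-1/p}=h^s=h^{-d/2}n^{-1/2}.\tag{7}$$
Let $J$ be the first integer with $2^J\ge C_2/h$, where $C_2\ge1$. Then $J\le J_n$ for large $n$, because $s>0$. For $j\ge J$ we have $L_{j,r}\ge h^{\nu s-1}\ge\ell$. Lemma 5.1 and (7) give
$$\|f_0-P_jf_0\|_{j,r}\le C_1M2^{-j(t+1/p)}r^{-1/p}\le C_1Mh^s .$$
This is at most $\sigma_{j,r}$ if $C_2$ is large. Also $\sigma_{J,r}\lesssim h^s$.

Next let $\nu t\ge1$. Let $J$ be the first level with $C_1M2^{-Jt}\le\sigma_{J,r}$. Then $J_0<J\le J_n$ for large $n$, and (6) holds. By minimality,
$$\sigma_{J,r}\lesssim\sigma_{J-1,r}\lesssim\min\{2^{-Jt},\,2^{Jd/2}(\ell/n)^{1/2}\}\le(\ell/n)^{t/(2t+d)}.$$

*Step 3: the choice of scale.* By Steps 1 and 2 and Lemma 2.3, there is $r_*\in\mathcal R$ with $r_*\asymp r_n$ such that $\mathrm{Haus}(S_r,\mathcal L_c(f_0))\le3r$ for all $r\ge r_*$ in $\mathcal R$. For such $r$ we get $\mathrm{Haus}(S_r,S_{2r})\le9r$, so $\hat r\le r_*$. Summing a geometric series gives $\mathrm{Haus}(S_{\hat r},S_{r_*})\le9r_*$. Therefore $\mathrm{Haus}(\iota(g),\mathcal L_c(f_0))\le12r_*$. ∎

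*Proof of Theorem 4.1.* Let $h=n^{-1/(2s+d)}$, so that $\sigma_{J,r}\asymp h^s$. Under the posterior, $Z=f-\tilde f$ has independent $\mathrm N(0,1/(n+1))$ coefficients. Lemma 5.2 gives $R_{n,\gamma}\lesssim h^s$.

For the reverse inequality, consider the identity $1=\sum_Q\langle1,\Phi_{J,Q}\rangle\Phi_{J,Q}(w)$. It has boundedly many nonzero terms, and $|\langle1,\Phi_{J,Q}\rangle|\lesssim2^{-Jd/2}$. Hence $\sum_Q\Phi_{J,Q}(w)^2\gtrsim2^{Jd}$, and
$$\mathrm E\|Z\|_{J,r}\ge\inf_w\mathrm E|Z(w)|\gtrsim h^s .$$
The median of a seminorm of a centred Gaussian vector is at least a universal multiple of its mean (Ledoux and Talagrand [11], Section 3.1). So $R_{n,\gamma}\asymp h^s$.

For large $\rho$, Lemma 5.2 now gives $\|Z\|_{J,r}\le\rho R_{n,\gamma}$ with posterior probability tending to one. By (3), this proves (i).

By Lemmas 5.1 and 5.2 and (7), we also have $\|\tilde f-f_0\|_{J,r}\le\rho R_{n,\gamma}$ with probability at least $1-n^{-2}$. On this event, the pair $(u,v)$ defining $\mathcal B_\gamma$ satisfies $u\ge U_{J,r}f_0$ and $v\le-U_{J,r}(-f_0)$. By Lemma 2.2, $v\le c\le u$ on $\mathcal L_c(f_0)$, which proves (ii). The pair is an $(r,2\rho R_{n,\gamma})$-bracket of $f_0$, so Lemma 2.3 gives (iii). ∎

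### 5.3. Lower bounds

Translate the cube to $\Omega=[-1/2,1/2]^d$ and write $x=(x_1,x')$. Put $q=1/\nu\ge1$ and $a=d^{-q}$. Assume that $\tau\le a4^{-q}/2$ and $A\ge2(2q/a)^\nu$.

**Lemma 5.3.** *Let $f$ be continuously differentiable, with $f>c+\tau$ on $\{x_1\ge1/4\}$ and $f<c-\tau$ on $\{x_1\le-1/4\}$. Suppose that every point of $\Omega$ lies on a curve $y\mapsto(y,\eta(y))\in\Omega$, $|y|\le1/2$, with $\eta$ smooth and $1$-Lipschitz, along which $df/dy\ge(a/4)|y|^{q-1}$. Then $f$ satisfies (A1) and (A2).*

*Proof.* Each curve meets every level in $[c-\tau,c+\tau]$. Over a parameter interval of length $\delta$, the curve moves a distance $\delta$ and $f$ increases by at least $(a/2q)(\delta/2)^q$. This gives (A1).

Each point of $\{f\ge c'\}$ is joined within that set to the slab $\{x_1\ge1/4\}$. So the set is connected and has diameter one. The same holds for $\{f\le c'\}$. ∎

**Lemma 5.4.** *Let $b\ge1$ and let $N\ge2$ be an integer. Put $G_N=1$ if $d\ge3$ and $G_N=\log^2N$ if $d=2$. There is a random $1$-Lipschitz path $\zeta:[0,\infty)\to\mathbb R^{d-1}$ with $\zeta(0)=0$ and the following property. If $\tilde\zeta$ is an independent copy and*
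$$\mathcal N=\#\{i\in\{0,\dots,N\}:|\zeta(i)-\tilde\zeta(i)|\le b\},$$
*then $\mathrm E\exp(\lambda_0\mathcal N/G_N)\le9/8$, where $\lambda_0>0$ depends only on $b$ and $d$.*

*Proof.* Let $k_0=\lfloor\log_2N\rfloor$. For $0\le k\le k_0$, put $a_k=\frac12(k+1)^{-2}$ if $d\ge3$, and $a_k=(k_0+1)^{-1}$ if $d=2$. In both cases $\sum_k a_k\le1$. With independent $\xi_{k,i}$ uniform on $[-1,1]^{d-1}$, define
$$\zeta(y)=\sum_{k\le k_0}a_k\int_0^y\xi_{k,\lfloor z/2^k\rfloor}\,dz .$$

Take integers $0\le i<i+\Delta\le N$, and let $k=k(\Delta)$ be the largest integer with $2^{k+1}\le\Delta+1$. Then $2^k\ge\Delta/4$, and $[i,i+\Delta]$ contains a dyadic interval of length $2^k$. The variable $\xi$ attached to that interval does not affect $\zeta$ on $[0,i]$, and it contributes $a_k2^k\xi$ to $\zeta(i+\Delta)$. Conditionally on $\tilde\zeta$ and all other variables, the probability that time $i+\Delta$ is counted in $\mathcal N$ is therefore at most
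$$\pi_\Delta=\Big(\frac{4b}{a_{k(\Delta)}\Delta}\Big)^{d-1}.$$

By iteration, given times $0=i_0<i_1<\dots<i_l$ are all counted with probability at most $\prod_j\pi_{i_j-i_{j-1}}$. Moreover, $G:=\sum_{\Delta\le N}\pi_\Delta\lesssim G_N$. Expanding a product over the times gives
$$\mathrm E(1+z)^{\mathcal N}\le(1+z)\sum_{l\ge0}(zG)^l,\qquad z\ge0 .$$
Take $z=e^{\lambda_0/G_N}-1$ with $\lambda_0$ small. ∎

We also need two consequences of property (ii). First, suppose that $w$ is supported on a set of volume $V$ and that $|\nabla^kw|\lesssim\epsilon h^{-k}$ for $k\le m$. Then $\|w-P_jw\|_p\lesssim\epsilon V^{1/p}\min\{1,(2^jh)^{-m}\}$, so
$$\|w\|_B\lesssim\epsilon+\epsilon h^{-\alpha}V^{1/p}.\tag{8}$$

Second, suppose that $|\nabla^kg(x)|\lesssim(h+\|x\|)^{\beta-k}$ for $k\le m$ and $x\ne0$, where $\beta\ge0$ and $0\le h<1$. Split $g$ by a smooth partition of unity on annuli of dyadic radii $\varrho\ge h$, the innermost piece being a ball if $h>0$. Applying (ii) to each piece gives
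$$2^{j\alpha}\|g-P_jg\|_p\lesssim\sum_\varrho\varrho^{\beta-t}\min\{(2^j\varrho)^\alpha,(2^j\varrho)^{\alpha-m}\}\lesssim\sup_{h<\varrho\le1}\varrho^{\beta-t}.\tag{9}$$
The bound (8), and (9) when $\beta>t$, remain true if the supremum over $j$ is replaced by a sum. This justifies Remark 3.1.

**Proposition 5.5.** *In each case of Theorem 3.2 there are $f_\star\in\mathcal F$ with $\mathcal L_c(f_\star)=\{x_1=0\}$, a constant $c_0>0$ and, for large $n$, a random function $w:\Omega\to[0,1]$ such that*

*(i) $f_\star+w\in\mathcal F$;*

*(ii) $\mathcal L_c(f_\star+w)$ meets $\{x_1\le-2c_0\underline r_n\}$;*

*(iii) $\mathrm E\exp(2n\int w\tilde w)\le9/8$, where $\tilde w$ is an independent copy of $w$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $\psi(x')=\prod_{i\ge2}\chi(x_i)$.

*Case (a).* Let
$$f_\star(x)=c+ax_1\|x\|^{q-1}.$$
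Since $q>t$, (9) with $h=0$ and $\beta=q$ shows that $\|f_\star\|_B<\infty$. For a small constant $\delta$, put
$$h=\{\delta/(nG_n)\}^{1/(2s+d)},\qquad r=h^{\nu s}\asymp\underline r_n,\qquad N=\lceil r/h\rceil .$$
Then $h/r\to0$, and $N\le n$ for large $n$.

Let $\theta=1/(8qd)$. Take $\zeta$ from Lemma 5.4 with $b=4+2/\theta$, and extend it to an even function. With a smooth probability density $\varphi$ supported in $[-1,1]$, put
$$\eta(y)=\theta h\,(\zeta*\varphi)(y/h).$$
Then $|\eta'|\le\theta$, $|\eta(y)|\le\theta(|y|+h)$, and $|\eta^{(k)}|\lesssim h^{1-k}$ for $k\ge1$. For a small constant $\kappa$, define the ridge
$$w(x)=\kappa r^q\,\chi(x_1/r)\,\psi\big((x'-\eta(x_1))/h\big).$$

*Smoothness.* By (8), $\|w\|_B\lesssim r^q+r^{q+1/p}h^{-(t+1/p)}$. This is bounded, because $\nu s(q+1/p)=t+1/p$.

*Growth.* The slab conditions of Lemma 5.3 hold, since $f_\star-c$ has the sign of $x_1$, $|f_\star-c|\ge a|x_1|^q$, and $w$ vanishes on the slabs.

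Through a point with $|x'|\le1/4$, use the curve $y\mapsto(y,z+\eta(y))$ with the appropriate $z$. It stays in $\Omega$ because $|\eta|\le1/16$. Using $|x_1|\,\|x'\|\le\|x\|^2/2$ and $\|\eta'\|\le1/q$, we find along this curve
$$\frac{df_\star}{dy}=a\|x\|^{q-1}+a(q-1)\|x\|^{q-3}x_1\big(x_1+\langle x',\eta'\rangle\big)\ge\frac a2|y|^{q-1}.$$
The factor $\psi$ is constant along the curve. So $dw/dy$ vanishes for $|y|\le r/2$, and elsewhere
$$|dw/dy|\le\kappa\|\chi'\|_\infty r^{q-1}\le(a/4)|y|^{q-1}$$
if $\kappa$ is small. Through a point with $|x'|>1/4$, use the line parallel to the first axis. It misses the support of $w$, and $df_\star/dy\ge a|y|^{q-1}$ on it. Lemma 5.3 now gives (i).

*Separation.* Choose $\kappa'\in(0,1/2]$ with $a(2\kappa')^q\le\kappa/2$. At $x=(-\kappa'r,\eta(-\kappa'r))$ we have $\|x\|\le2\kappa'r$ for large $n$, and hence
$$f_\star(x)+w(x)\ge c+\kappa r^q/2.\tag{10}$$
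Following the curve backwards, we reach the level $c$ at a point with $x_1\le-\kappa'r$. This proves (ii).

*Overlap.* If $|y|/h\in[i,i+1]$, then $|\eta(y)-\theta h\zeta(i)|\le2\theta h$. The supports of $w$ and $\tilde w$ can meet above such a $y$ only if $|\eta(y)-\tilde\eta(y)|\le2h$. This forces $|\zeta(i)-\tilde\zeta(i)|\le b$. Therefore
$$2n\int w\tilde w\le Cnr^{2q}h^d\mathcal N=Cnh^{2s+d}\mathcal N\le C\delta\,\mathcal N/G_N,$$
with $C$ independent of $\delta$. For $\delta\le\lambda_0/C$, Lemma 5.4 gives (iii).

*Case (b).* Let $f_\star=c+ax_1|x_1|^{q-1}$. It is a polynomial if $q$ is odd, and it is $\alpha$-Hölder if $\alpha=q$. In either case $\|f_\star\|_B<\infty$. Put $h=(\delta\ell/n)^{1/(2t+d)}$ and
$$w(x)=\kappa h^t\chi(x_1/h)\,\psi((x'-z)/h),$$
where $z$ is uniform on a $3h$-separated set of $N\asymp h^{1-d}$ points in $[-1/4,1/4]^{d-1}$.

By (8), $\|w\|_B\lesssim1$. Since $h^t\le h^q$, the growth argument above applies along straight lines, which gives (i). At $x=(-\kappa'h^{\nu t},z)$ we have $f_\star+w\ge c+\kappa h^t/2$, which gives (ii). The expectation in (iii) is at most $1+N^{-1}n^{C\delta}$, and this tends to one for small $\delta$.

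*Case (c).* Use the construction of case (a) with $r=1/8$, $\eta=0$ and $h=n^{-2}$. The norm of $w$ is bounded because $t+1/p\le0$. The growth and separation arguments are unchanged, and $n\int w^2\to0$. ∎

*Proof of Theorems 3.2 and 4.2.* Let $\bar{\mathrm P}$ be the mixture of the laws $\mathrm P_{f_\star+w}$. Then
$$\chi^2(\bar{\mathrm P},\mathrm P_{f_\star})=\mathrm E\exp\Big(n\int w\tilde w\Big)-1\le1/8,$$
so the total variation distance is at most $1/4$.

By Proposition 5.5(ii), no set is within distance less than $c_0\underline r_n$ of both $\mathcal L_c(f_\star)$ and $\mathcal L_c(f_\star+w)$. The error probabilities of any estimator under $\mathrm P_{f_\star}$ and under the mixture thus sum to at least $3/4$. This proves Theorem 3.2.

A set $\mathcal B$ as in Theorem 4.2 meets $\{x_1\le-2c_0\underline r_n\}$ with $\bar{\mathrm P}$-probability at least $1-\gamma$. It therefore does so with $\mathrm P_{f_\star}$-probability at least $3/4-\gamma$. ∎

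*Proof of Proposition 3.3.* Take $f_\star$ as in case (a). Put $h=(\delta/n)^{1/(2t_++d)}$ and $g(x)=x_1(h^2+\|x\|^2)^{-1/2}$. By (9) with $\beta=0$, $\|g\|_B\lesssim h^{-t_+}$. The function $g$ has the sign of $x_1$. It satisfies $\partial_1g\ge0$ everywhere and $\partial_1g\ge(1+d)^{-3/2}/h$ on $\{|x|\le h\}$. Let
$$f_1=f_\star+h^{t_+}g,\qquad f_2=f_1+\kappa h^{t_+}\chi(x_1/h)\psi(x'/h).$$
For small $\kappa$ we have $\partial_1f_i\ge\partial_1f_\star$. By Lemma 5.3 and (8), both functions lie in $\mathcal F$. Finally, $f_1(0)=c$, $f_2(0)=c+\kappa h^{t_+}$ and $n\|f_1-f_2\|_2^2\lesssim\delta$. Take $\delta$ small. ∎

### 5.4. The other two models

*Proof of Theorem 3.4.* For the upper bound, only Lemma 5.2 needs to be replaced. Each sum in (4) is now a centred average of the variables $Y_i\phi(X_i)$, where $\phi=\sum_{Q\in\Gamma^+}e_Q\Phi_{j,Q}$. We have $\|\phi\|_2^2\lesssim L$ and $\|\phi\|_\infty\lesssim2^{jd/2}$. In both models,
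$$\mathrm E|Y_1\phi(X_1)|^k\le k!\,C^k\|\phi\|_\infty^{k-2}\|\phi\|_2^2,\qquad k\ge2,$$
with $C$ depending only on a bound for $\|f_0\|_\infty$.

By Bernstein's inequality, the average exceeds a fixed multiple of $\sqrt{Lz/n}+2^{jd/2}z/n$ with probability at most $e^{-z}$. Take $z$ to be a large multiple of $L+\ell$. Since $2^{jd}\le n/\ell$, the second term is bounded by a multiple of the first. The union bound then gives the conclusion of Lemma 5.2.

For the lower bound in regression, the second moment of the mixture likelihood ratio is
$$\mathrm E\Big(\int e^{w\tilde w}\Big)^n\le\mathrm E\exp\Big(2n\int w\tilde w\Big)\le 9/8,$$
because $0\le w\tilde w\le1$.

In the density model with $c=1$, the function $f_\star$ is a density bounded below by $1/2$. Use the alternatives $f_\star+w-\bar w$, where $\bar w=\int w$ is nonrandom. In all three cases, $\bar w=o(\|w\|_\infty)$ and $n\bar w^2\to0$; in case (a), for instance, $n\bar w^2\lesssim r^2h^{d-2}$. Lemma 5.3, together with (10) and its analogue in case (b), shows that parts (i) and (ii) of Proposition 5.5 persist. The second moment is
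$$\mathrm E\Big(1+\int\frac{(w-\bar w)(\tilde w-\bar w)}{f_\star}\Big)^n\le e^{2n\bar w^2}\,\mathrm E\exp\Big(2n\int w\tilde w\Big)\le\frac54$$
for large $n$.

In both models the total variation distance is thus at most $1/4$, and we conclude as for Theorem 3.2. ∎

## References

[1] E. Arias-Castro, E. J. Candès, and A. Durand. Detection of an anomalous cluster in a network. *The Annals of Statistics*, 39:278–304, 2011.

[2] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *The Annals of Statistics*, 36:1726–1757, 2008.

[3] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *The Annals of Probability*, 26:1198–1211, 1998.

[4] S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *The Annals of Applied Probability*, 28:2635–2663, 2018.

[5] Y.-C. Chen, C. R. Genovese, and L. Wasserman. Density level sets: Asymptotics, inference, and visualization. *Journal of the American Statistical Association*, 112:1684–1696, 2017.

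[6] A. Cohen, I. Daubechies, and P. Vial. Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1:54–81, 1993.

[7] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten. Greedy lattice animals I: Upper bounds. *The Annals of Applied Probability*, 3:1151–1169, 1993.

[8] A. Cuevas, W. González-Manteiga, and A. Rodríguez-Casal. Plug-in estimation of general level sets. *Australian & New Zealand Journal of Statistics*, 48:7–19, 2006.

[9] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[10] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *The Annals of Probability*, 26:1212–1231, 1998.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466, 1990.

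[13] W. Li and S. Ghosal. Posterior contraction and credible regions for level sets. *Electronic Journal of Statistics*, 15:2647–2689, 2021.

[14] E. Mammen and W. Polonik. Confidence regions for level sets. *Journal of Multivariate Analysis*, 122:202–214, 2013.

[15] J. J. Manfredi. Weakly monotone functions. *The Journal of Geometric Analysis*, 4:393–402, 1994.

[16] A. Rodríguez-Casal and P. Saavedra-Nieves. Minimax Hausdorff estimation of density level sets. arXiv:1905.02897, 2019.

[17] A. Singh, C. Scott, and R. Nowak. Adaptive Hausdorff estimation of density level sets. *The Annals of Statistics*, 37:2760–2782, 2009.

[18] A. B. Tsybakov. On nonparametric estimation of density level sets. *The Annals of Statistics*, 25:948–969, 1997.

[19] K. Wang and S. Ghosal. Coverage of credible intervals in Bayesian multivariate isotonic regression. *The Annals of Statistics*, 51:1376–1400, 2023.
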